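# A short proof of the Hordijk–Tijms theorem on undiscounted dynamic programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Consider a Markovian decision problem with finitely many states and actions whose maximal average return does not depend on the initial state. Hordijk and Tijms showed that the dynamic programming iterates, suitably centred, converge when the discount factor changes at each step, provided the factors lie in (0,1), tend to one, have product zero and satisfy a condition of slow variation. We give a short proof under exactly their hypotheses. The iterates are compared with a line segment instead of the curve of discounted values. The proof uses only the contraction principle, the Bolzano–Weierstrass theorem and convexity. It needs no Blackwell optimal policy, no series expansion or rational functions, and no limit theory of Markov chains.

**1. Introduction.** A system moves among the states $1,\dots,S$, and a finite nonempty set $A(i)$ of actions is available in state $i$. Action $a$ in state $i$ earns $r(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$, whatever the earlier history. Write $X_t$ and $\Delta_t$ for the state and the action at time $t=1,2,\dots$. A policy $R$ may use randomization and the whole past. A stationary policy $f$ always takes action $f(i)$ in state $i$; its reward vector is $r(f)$ and its transition matrix is $P(f)$. With $E_{i,R}$ denoting expectation under $R$ given $X_1=i$, put

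$$\phi(i,R)=\limsup_{n\to\infty}\ n^{-1}\sum_{t=1}^n E_{i,R}\,r(X_t,\Delta_t),\qquad g(i)=\sup_R\phi(i,R).$$

We call $R$ optimal if $\phi(i,R)=g(i)$ in every state.

For a vector $h$, let $\|h\|=\max_i|h(i)|$ and

$$(Th)(i)=\max_{a\in A(i)}\Big\{r(i,a)+\sum_{j=1}^S p_{ij}(a)h(j)\Big\}.$$

We say that $f$ *attains* $Th$ if $Th=r(f)+P(f)h$. We need two elementary facts about $T$. The first is immediate from the definition:

$$\|Th-Th'\|\le\|h-h'\|. \tag{1}$$

The second is that, for every vector $h$ and policy $R$,

$$\phi(i,R)\le\limsup_{n\to\infty}\ n^{-1}\sum_{t=1}^n E_{i,R}\,(Th-h)(X_t), \tag{2}$$

with equality if $R$ is a stationary policy that attains $Th$. To see this, average the inequalities $E_{i,R}\{r(X_t,\Delta_t)+h(X_{t+1})\}\le E_{i,R}(Th)(X_t)$ over $t\le n$, and note that $h$ is bounded. For a policy that attains $Th$, each of them is an equality.

Given a vector $y_0$ and real numbers $\alpha_1,\alpha_2,\dots$, the modified iterative method computes

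$$y_n=T(\alpha_ny_{n-1}),\qquad n=1,2,\dots. \tag{3}$$

Bather [1] studied the choice $\alpha_n=1-1/n$, and found the asymptotic behaviour of $y_n$ when every $P(f)$ is irreducible. Hordijk and Tijms [6], extending an argument of Hordijk [5], proved Theorem 1 below. It assumes only that $g(i)$ is constant and that $\{\alpha_n\}$ satisfies four conditions.

The vectors $\alpha_{n+1}y_n$ form an iteration of Halpern's type [4]. The convergence theorem of Xu [10] for such iterations requires a smooth norm, so it does not apply here. Lee and Ryu [8] and Zurek and Chen [11] obtained rates for the residual in the optimality equation for methods of this type. Lee and Ryu also proved convergence of normalized iterates in the unichain case.

The proof in [6] compares $y_n$ with the maximal $\alpha_n$-discounted return. It rests on a lemma stating that the centred discounted return is a Lipschitz function of the discount factor near 1. That lemma uses a single policy that is optimal for all factors near 1, a theorem of Blackwell [2], together with his expansion of the discounted return and a resolvent identity. One can shorten it by observing, as in [2], that the discounted return of a stationary policy is a rational function of the factor. Either way, one must control the whole curve of discounted values near 1.

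In section 2 we dispense with this lemma. We use one point of the curve and one cluster point of it, and compare $y_n$ with the segment between them. We have not found this comparison in the literature. The other devices are familiar. The choice of one policy along a sequence of discount factors is classical (see Derman [3]), the summation of the errors follows [5] and [6], and the use of a line on which $T$ is affine is in the spirit of Kohlberg [7]. No result from these works is assumed. In section 3 we deduce the remaining theorem of [6], on bounds and policies, in a few lines.

**2. Limiting behaviour of $\{y_n\}$.** Throughout this section we impose the hypothesis of [6].

ASSUMPTION. The maximal average return $g(i)$ has the same value $g$ in all states.

Let $e$ be the vector of ones, and put

$$\gamma_0=0,\qquad \gamma_n=1+\alpha_n\gamma_{n-1}\quad(n\ge1).$$

Subtracting $g$ from every reward subtracts $g$ from every $\phi(i,R)$. By induction, it also changes $y_n$ into $y_n-\gamma_nge$. We may therefore take $g=0$ in the proofs of this section.

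LEMMA 1. *Let $g=0$. There are a stationary policy $f$, numbers $\beta_k\in(0,1)$ tending to $1$, and a convergent sequence of vectors $x_k$ such that*

$$x_k=T(\beta_kx_k)=r(f)+\beta_kP(f)x_k\qquad\text{for all }k. \tag{4}$$

PROOF. Take any sequence $\beta_k\to1$ in $(0,1)$. By (1), the map $x\mapsto T(\beta_kx)$ is a contraction, so it has a fixed point $x_k$. There are only finitely many stationary policies, so along a subsequence the same $f$ attains every $T(\beta_kx_k)$. This gives (4). It suffices now to show that $\{x_k\}$ is bounded, since we can then pass to a convergent subsequence.

Suppose it is not. Along a subsequence, $0<\|x_k\|\to\infty$ and $u_k=x_k/\|x_k\|$ tends to a vector $u$ with $\|u\|=1$. Dividing (4) by $\|x_k\|$ and letting $k\to\infty$ gives $\sum_jp_{ij}(a)u(j)\le u(i)$ for all $i$ and $a$, with equality for $a=f(i)$. Hence $E_{i,R}\,u(X_t)\le u(i)$ for all $R$ and $t$, with equality for $R=f$.

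Apply (2) with $h=\beta_kx_k$. Here $Th-h=c_ku_k$, where $c_k=(1-\beta_k)\|x_k\|>0$. Writing $\varepsilon_k=\|u_k-u\|$, we obtain

$$c_k\{u(i)-\varepsilon_k\}\ \le\ \phi(i,f)\ \le\ \sup_R\phi(i,R)\ \le\ c_k\{u(i)+\varepsilon_k\}.$$

The supremum is $0$, so $|u(i)|\le\varepsilon_k$ for all $i$ and $k$. Since $\varepsilon_k\to0$, this contradicts $\|u\|=1$. ∎

THEOREM 1 (Hordijk and Tijms [6]). *Suppose that the Assumption holds and that*

*(i) $0<\alpha_n<1$ for $n\ge2$;*

*(ii) $\alpha_n\to1$;*

*(iii) $\alpha_2\alpha_3\cdots\alpha_n\to0$;*

*(iv) $\sum_{j=2}^n(\alpha_j\alpha_{j+1}\cdots\alpha_n)\,|\alpha_j-\alpha_{j-1}|\to0$.*

*Then, for every $y_0$, the sequence $y_n-\gamma_nge$ converges to a finite vector.*

PROOF. Let $g=0$, take $f$, $\beta_k$ and $x_k$ from Lemma 1, and let $v=\lim x_k$. Letting $k\to\infty$ in (4) gives $v=Tv=r(f)+P(f)v$. We show that $y_n\to v$.

Fix $k$, and write $\beta=\beta_k$, $x=x_k$ and $\delta=\|x-v\|$. The vectors $h$ for which $f$ attains $Th$ are defined by linear inequalities. They therefore form a convex set, on which $T$ is affine. This set contains $v$ and $\beta x$, so

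$$T\big((1-t)v+t\beta x\big)=(1-t)v+tx\qquad\text{for }0\le t\le1. \tag{5}$$

By (i) and (ii), there is an $N\ge2$ such that $t_n=(1-\alpha_n)/(1-\beta)$ lies in $[0,1]$ for all $n\ge N$. For these $n$, put $w_n=(1-t_n)v+t_nx$. Then $w_n\to v$ and $\|x-w_n\|\le\delta$, and (5) with $t=t_n$ reads

$$w_n=T\big(w_n-(1-\alpha_n)x\big). \tag{6}$$

Moreover, $\|w_n-w_{n-1}\|=B|\alpha_n-\alpha_{n-1}|$ for $n>N$, where $B=\delta/(1-\beta)$. Applying (1) to (3) and (6), we find for $n>N$

$$\begin{aligned}
\|y_n-w_n\|&\le\|\alpha_n(y_{n-1}-w_n)+(1-\alpha_n)(x-w_n)\|\\
&\le\alpha_n\|y_{n-1}-w_{n-1}\|+B\alpha_n|\alpha_n-\alpha_{n-1}|+(1-\alpha_n)\delta .
\end{aligned}$$

Subtract $\delta$ from both sides and iterate:

$$\|y_n-w_n\|-\delta\ \le\ (\alpha_{N+1}\cdots\alpha_n)\big(\|y_N-w_N\|-\delta\big)+B\sum_{j=N+1}^n(\alpha_j\cdots\alpha_n)|\alpha_j-\alpha_{j-1}|.$$

The right-hand side tends to $0$ by (i), (iii) and (iv). Since $w_n\to v$, it follows that

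$$\limsup_{n\to\infty}\|y_n-v\|\le\|x_k-v\|.$$

Letting $k\to\infty$ completes the proof. ∎

REMARK. The constant $B$ depends on $k$, but it disappears as $n\to\infty$, before $k$ is varied. This is why we need no estimate of the speed at which $x_k$ approaches $v$.

The proof also identifies the limit. The vector $v$ was chosen without reference to $y_0$ or $\{\alpha_n\}$, so it is the same for all starting vectors and all sequences satisfying (i)–(iv). In terms of the original rewards, it solves the optimality equation $ge+v=Tv$.

**3. Bounds on the average return and nearly optimal policies.** We return to the original rewards. The following result is also due to Hordijk and Tijms [6]; for $\alpha_n\equiv1$, bounds of this kind go back to Odoni [9]. Part (a) requires neither the Assumption nor any condition on $\{\alpha_n\}$.

THEOREM 2. *Let $L_n$ and $U_n$ be the smallest and the largest component of $y_n-\alpha_ny_{n-1}$, and let $\Gamma_n$ be the set of stationary policies that attain $T(\alpha_ny_{n-1})$.*

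*(a) For all $n\ge1$, all $f\in\Gamma_n$ and all $i$, we have $L_n\le\phi(i,f)\le g(i)\le U_n$.*

*(b) Under the hypotheses of Theorem 1, $L_n\to g$ and $U_n\to g$, and for all sufficiently large $n$ every policy in $\Gamma_n$ is optimal.*

PROOF. (a) Apply (2) with $h=\alpha_ny_{n-1}$, for which $Th-h=y_n-\alpha_ny_{n-1}$. The inequality gives $\phi(i,R)\le U_n$ for every $R$. The case of equality gives $\phi(i,f)\ge L_n$ for $f\in\Gamma_n$.

(b) By the definition of $\gamma_n$, Theorem 1 and (ii),

$$y_n-\alpha_ny_{n-1}=ge+(y_n-\gamma_nge)-\alpha_n(y_{n-1}-\gamma_{n-1}ge)\ \to\ ge .$$

Thus $L_n$ and $U_n$ tend to $g$. If a stationary policy $f$ is not optimal, then $\min_i\phi(i,f)<L_n$ for all large $n$, and (a) excludes $f$ from $\Gamma_n$. There are only finitely many such policies. ∎
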